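# Four Next States Are Necessary and Generically Sufficient for Root-n Off-Policy Evaluation with Additive-Noise Rewards Missing Not at Random

Claude

*Autonomous unpublished manuscript*

## Abstract

When logged rewards are missing not at random (MNAR), Wei, Qu and Miao (2026) evaluate a policy by using the next state as a shadow variable and fitting a bridge function. In a finite Markov decision process, their conditions require as many next states as reward values. We determine how far this requirement can be lowered when the reward is a function of the transition plus independent noise of unknown law, and the missingness mechanism has no parametric form. We first show that bounded continuous noise rules out a bridge in every finite process, and that none exists in the main simulation of Wei et al. We then obtain the minimax risk up to constants, as an explicit series in the ratios of the gaps between mean rewards, for noise densities that are smooth and positive on a compact interval. Two successors per state–action pair never identify the value. Three never give a root-n rate: the best rate is $\sqrt{\log n/n}$, the typical rate is $(\log n)^{1+o(1)}/\sqrt n$, and every exponent in $[0,1/2]$ occurs. Four successors with overlapping reward ranges give the fully observed rate $T/\sqrt n$ for almost every reward table. The same series gives the exact cost of violating the exclusion restriction.

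## 1 Introduction

Off-policy evaluation (OPE) estimates the value of a decision rule from trajectories collected under a different one. In medical and commercial records, the chance that a reward is logged often depends on the reward. The logged rewards are then a biased sample, and correcting them requires further structure.

Wei, Qu and Miao (2026) find such structure in the transitions. They assume that the next state does not affect missingness once the state, action and reward are given. They impute a missing reward with a bridge function $b_t$ that solves
$$\mathbb E[b_t(S_t,A_t,S_{t+1})\mid R_t,S_t,A_t]=R_t. \tag{1}$$
Their error bound is proportional to $T^2$, a nonparametric rate and a measure of ill-posedness. They obtain the bridge from a completeness condition, which in the tabular case needs at least as many next states as reward values. If the joint law of reward and next state is unrestricted, a bridge is essentially necessary for root-n estimation (Li, Miao and Tchetgen Tchetgen, 2023).

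A common reward model does restrict that law: the reward is a function of the transition plus independent noise. The main simulation of Wei et al. has this form. It is therefore natural to ask how many next states this model needs. Known root-n results for a finite shadow variable and a continuous outcome assume a bridge, a parametric outcome law or a parametric dependence of missingness on the outcome. Appendix A reviews them.

In this paper, we answer the question with none of these assumptions. With bounded noise, differences between mean rewards can be read from the supports of the observed rewards. The hard quantity is their common level, which may vary across states and actions and which the policy value needs. Comparing two successors at the same reward cancels the missingness probability and reveals a finite difference of the log-density of the noise. Recovering the level from these differences is a small-divisor problem.

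We prove matching upper and lower bounds for this problem. For a fixed horizon and $k$ successors with overlapping reward ranges, they give the following rates.

| Successors | Reward gaps | Minimax absolute error |
|---|---|---|
| $k=2$ | all | order $1$ |
| $k=3$ | all | at least order $\sqrt{\log n/n}$ |
| $k=3$ | badly approximable ratio | order $\sqrt{\log n/n}$ |
| $k=3$ | almost all | $(\log n)^{1+o(1)}/\sqrt n$ |
| $k\ge4$ | almost all | order $1/\sqrt n$ |

One estimator attains all of these rates without knowing the gaps or the behavior policy. The lower bound holds even when the gaps, the behavior policy and the state transitions are known. Both bounds cover missingness-aware target policies.

## 2 Preliminaries

We consider an episodic Markov decision process (MDP) with horizon $T$ and bounded rewards. A *cell* is a triple $z=(t,s,a)$. Given the past, the law of $(S_{t+1},R_t,O_t)$ depends only on the current cell, where $O_t=1$ indicates that $R_t$ is observed. The data are $n$ independent trajectories $\{S_t,A_t,O_t,O_tR_t,S_{t+1}\}_{t\le T}$ generated by a behavior policy $\pi^b_t(a\mid s)$.

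The target policy $\pi_t(a\mid s,o_-)$ may use the previous indicator, with $O_0=0$. Its value is
$$V(\pi)=\sum_z d^\pi_z\,\bar r_z,\qquad d_z^\pi=P^\pi(S_t=s,A_t=a),\qquad \bar r_z=\mathbb E[R_t\mid S_t=s,A_t=a].$$
The weights $d_z^\pi$ sum to $T$ and depend only on the observable laws of $S_1$ and $(S_{t+1},O_t)$.

Let $e_z(r,s')$ be the probability of $O_t=1$ in cell $z$ given $R_t=r$ and $S_{t+1}=s'$. The *exclusion restriction* says that $e_z$ does not depend on $s'$.

**Assumption 2.1 (Positivity).** In each cell, $e_z$ is bounded away from $0$ and $1$.

**Assumption 2.2 (Additive noise).** In each cell, $R_t=r_z(S_{t+1})+\xi_t$, where $\xi_t$ has mean zero and is independent of $S_{t+1}$. The density of $\xi_t$ is continuous and positive on a compact interval of length $L_z$, and zero elsewhere.

Uniform and truncated Gaussian noise are examples. The noise law is unknown, need not be symmetric, and may differ between cells. When the cell is fixed, we drop $z$ and $t$ and write
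$$R=\lambda(S')+X,\qquad r(s')=\lambda(s')+\theta,\qquad \theta=\mathbb EX,$$
where $X$ has density $u$ on $[0,L]$. By positivity, the observed rewards at $s'$ have support $[\lambda(s'),\lambda(s')+L]$. Thus $\lambda$ and $L$ are identified, and only $\theta$ is in question.

If $\lambda(S')$ takes finitely many values $\lambda_0<\dots<\lambda_{k-1}$, we define the *gaps* $\Delta_j=\lambda_j-\lambda_{j-1}$ and put $\boldsymbol\Delta=(\Delta_1,\dots,\Delta_{k-1})$. These are also the gaps between consecutive mean rewards.

## 3 Identification

In this section, we show that a bridge cannot recover $\theta$, and we describe when the data determine it. We fix a cell and impose Assumptions 2.1 and 2.2 and the exclusion restriction.

**Proposition 3.1 (Nonexistence of bridges).** Suppose that either

1. $r(S')$ takes finitely many values, or
2. the noise is uniform and $r(S')$ modulo $L$ is not uniformly distributed.

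Then (1) has no integrable solution. Moreover, exclusion and positivity alone do not identify $\bar r$.

**Example 3.2 (The sigmoid design of Wei et al.).** In their Appendix C.1, the noise is uniform with $L=1/5$, and $r(S')$ is the logistic transform of a nondegenerate Gaussian variable. Its density $p$ is positive and analytic on $(0,1)$ and vanishes to infinite order at $0$.

Uniformity modulo $L$ would give $p(x)=5-\sum_{i=1}^4p(x+i/5)$ on $(0,1/5)$. The right side is analytic on $(-1/5,1/5)$ and would vanish to infinite order at $0$. It would then vanish identically, contradicting $p>0$. Hence this design has no bridge at any state and action.

Additivity can restore identification. When there are finitely many gaps, let $F$ be the set of points reachable from $0$ by steps $\pm\Delta_j$, with $\Delta_j<L$, without leaving $[0,L]$.

**Proposition 3.3 (Identification of the level).** Within the additive model:

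1. $\theta$ is identified if $F$ is dense in $[0,L]$, or if the law of $r(S')$ has infinite support.
2. $\theta$ is not identified if $F$ is finite, whatever the noise density.
3. $F$ is finite for $k\le2$. For $k=3$, it is dense if $\Delta_2/\Delta_1$ is irrational and $\Delta_1+\Delta_2\le L$, and finite otherwise.

See Appendix B for the proofs. Part 1 covers Example 3.2. The condition in part 3 is that of the periodicity theorem of Fine and Wilf (1965), and it explains the overlap condition below.

## 4 Estimation

In this section, we construct an estimator for finite state and action spaces. Fix $\kappa\in(0,1/4]$, $B>0$, an integer $\beta\ge2$ and $\eta\in[0,1]$. Unless stated otherwise, positive constants $c,C$ depend only on $(\kappa,B,\beta)$.

A *successor* of a cell is a next state of positive probability. We label the successors $0,\dots,k-1$ in increasing order of mean reward.

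**Assumption 4.1 (Admissibility).** Rewards lie in $[-1,1]$, Assumption 2.2 holds, and every cell satisfies the following conditions.

1. *Coverage.* The behavior policy visits the cell with probability at least $\kappa$. The cell has $k\ge2$ successors, each of conditional probability at least $\kappa$.
2. *Overlap.* All $\Delta_j\ge\kappa$. Also $\Delta_1\le L-\kappa$, and $\Delta_1+\Delta_j\le L-\kappa$ for $j\ge2$.
3. *Smoothness.* $u\propto e^{\ell}$ on $[0,L]$, with Sobolev norm $\|\ell\|_{H^\beta[0,L]}\le B$.
4. *Missingness.* $\kappa\le e\le1-\kappa$, and $\int_{-1}^1\{e(r,j)-e(r,j-1)\}^2dr\le\eta^2$ for $1\le j<k$.

The case $\eta=0$ is the exclusion restriction. The propensity only has to be measurable in the reward.

Put $m=\lfloor\min\{\kappa^2n/6,\eta^{-2}\}\rfloor$. In each cell, reserve the first $m$ visits for estimating transitions. Among the later visits, keep the first $2m$ that lead to each observed successor, and split them into two halves. If $m=0$ or there are too few visits, return $\widehat V(\pi)=0$. Otherwise, run Steps 1–4 in each cell and then Step 5.

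**Step 1 (Locate the supports).** Let $\hat\lambda_j$ and $\hat\upsilon_j$ be the smallest and largest observed rewards in the first half for successor $j$. Order the successors by $\hat\lambda_j$. Set
$$\hat\Delta_j=\hat\lambda_j-\hat\lambda_{j-1},\qquad \hat L=\hat\upsilon_0-\hat\lambda_0,\qquad \delta=\hat\Delta_1.$$
If these violate the overlap condition with $\kappa/2$ in place of $\kappa$, or if any of Steps 1–4 is undefined, set $\hat r\equiv0$ in this cell.

**Step 2 (Cancel the propensity).** Let $K=\lceil\sqrt m\rceil$. For each $j\ge1$, divide $[\hat\lambda_j,\hat\upsilon_{j-1}]$ into equal consecutive bins $I_1,\dots,I_K$. Divide $[0,\hat L-\hat\Delta_j]$ into equal consecutive bins $J_1,\dots,J_K$. Using the second halves, let $G_i^-$ and $G_i^+$ count the observed rewards in $I_i$ for successors $j-1$ and $j$. Define
$$Y_j(x)=\log\frac{1+G_i^-}{1+G_i^+},\qquad x\in J_i.$$
This estimates $\Lambda_j(x)=\ell(x+\hat\Delta_j)-\ell(x)$.

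**Step 3 (Sum along the first gap).** Fix a smooth function $\varphi$ with values in $[0,1]$, equal to $1$ on $[0,\kappa/8]$ and $0$ on $[\kappa/4,\infty)$. For $f\in L^2[0,\hat L-\delta]$, $y\in[0,\delta)$ and integers $i\ge0$ with $y+i\delta\le\hat L$, put
$$(\mathcal Jf)(y+i\delta)=\sum_{l=0}^{i-1}f(y+l\delta)-\varphi(y)f(y).$$
The last term is read as zero where $\varphi$ vanishes. The function $g=\ell-\mathcal J\Lambda_1$ is $\delta$-periodic. For $j\ge2$, estimate $g(y+\hat\Delta_j)-g(y)$ on $[0,\delta)$ by
$$Z_j(y)=Y_j(y)-(\mathcal JY_1)(y+\hat\Delta_j)+(\mathcal JY_1)(y).$$

**Step 4 (Recover the periodic part).** Write $f[q]=\delta^{-1}\int_0^\delta f(y)e^{-2\pi\mathrm iqy/\delta}dy$. For integers $q\ne0$, set
$$\gamma_{jq}=e^{2\pi\mathrm iq\hat\Delta_j/\delta}-1,\qquad \hat D_q=\sum_{j\ge2}|\gamma_{jq}|^2,\qquad w_q=\frac1{|q|^{2\beta}+m\hat D_q}.$$
Let $\hat g$ be the real $\delta$-periodic function with
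$$\hat g[0]=0,\qquad \hat g[q]=mw_q\sum_{j\ge2}\overline{\gamma_{jq}}\,Z_j[q].$$
Put $\hat\ell=\hat g+\mathcal JY_1$. Let $C_0$ bound $\max\ell-\min\ell$ over the admissible class. Let $\hat u$ be the exponential of $\hat\ell$ after clipping $\hat\ell$ to $[-C_0-1,C_0+1]$. Define
$$\hat\theta=\frac{\int_0^{\hat L}x\,\hat u(x)\,dx}{\int_0^{\hat L}\hat u(x)\,dx},$$
and let $\hat r(j)$ be $\hat\lambda_j+\hat\theta$ clipped to $[-1,1]$.

**Step 5 (Evaluate the policy).** Let $\widehat P_z$ be the empirical law of $(S_{t+1},O_t)$ in the reserved visits. Starting from $\widehat V_{T+1}=0$, compute
$$\widehat Q_t(s,a)=\sum_{s',o}\widehat P_z(s',o)\{\hat r_z(s')+\widehat V_{t+1}(s',o)\},\qquad \widehat V_t(s,o)=\sum_a\pi_t(a\mid s,o)\widehat Q_t(s,a).$$
Return as $\widehat V(\pi)$ the average of $\widehat V_1(S_1,0)$ over the first $m$ trajectories.

## 5 Theoretical results

In this section, we bound the error of the estimator, prove a matching lower bound, and evaluate the resulting rate.

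### 5.1 Preliminaries

**Definition 5.1 (Rate of a gap vector).** For $N\ge1$, let
$$\rho_N(\boldsymbol\Delta)^2=\sum_{q=1}^\infty\frac1{q^2\,(q^{2\beta}+ND_q)},\qquad D_q=\sum_{j=2}^{k-1}\big|e^{2\pi\mathrm iq\Delta_j/\Delta_1}-1\big|^2.$$
For an admissible model, put $\Phi(N)=\sum_zd_z^\pi\,\rho_N(\boldsymbol\Delta_z)$.

The divisor $D_q$ is small when every gap is nearly a multiple of $\Delta_1/q$. The propensity can then hide an oscillation of the noise density with that period.

The quantity $\rho_N$ is nonincreasing in $N$, and $N\rho_N^2$ is nondecreasing. The term $q=1$ gives $\rho_N\ge cN^{-1/2}$.

### 5.2 Reward estimation error bound

**Theorem 5.2 (Reward estimation error bound).** Apply Steps 1–4 in an admissible cell to independent samples of size $2m$ from each successor, where $1\le m\le\eta^{-2}$. Then
$$\max_j\mathbb E|\hat r(j)-r(j)|\le C\rho_m(\boldsymbol\Delta).$$

See Appendix C for the proof.

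### 5.3 Policy value error bounds

**Theorem 5.3 (Upper bound).** For every admissible model, every target policy and every $n\ge T$,
$$\mathbb E|\widehat V(\pi)-V(\pi)|\le C\,\Phi(n\wedge\eta^{-2}).$$

A *reference model* is an admissible model with uniform noise, $e\equiv1/2$ and $\bar r_z=0$ in every cell. Any admissible transitions and gaps with $L+\sum_j\Delta_j\le1$ occur in a reference model, after a shift of the rewards. This last condition only fixes the scale, and $\rho_N$ does not depend on scale.

**Theorem 5.4 (Lower bound).** Fix a reference model $\mathcal M_0$, a target policy and $n\ge T$. There is an admissible model $\mathcal M_1$ with the same initial law, state transitions, behavior policy and reward supports such that every estimator $\widetilde V$ satisfies
$$\max_{i=0,1}\mathbb E_{\mathcal M_i}\big|\widetilde V-V_{\mathcal M_i}(\pi)\big|\ge c\,\Phi(nT\wedge\eta^{-2}).$$
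Here $\Phi$ may be computed in either model.

See Appendices D and E for the proofs. Since $\rho_{NT}\ge\rho_N/\sqrt T$, the two bounds match for every fixed horizon.

**Corollary 5.5 (Minimax risk).** Consider the admissible models with gap vector $\boldsymbol\Delta$ in every cell, and suppose this class contains a reference model. For $n\ge T$ and $N=n\wedge\eta^{-2}$,
$$c\sqrt T\,\rho_N(\boldsymbol\Delta)\le\inf_{\widetilde V}\sup_{\mathcal M}\mathbb E_{\mathcal M}\big|\widetilde V-V_{\mathcal M}(\pi)\big|\le CT\rho_N(\boldsymbol\Delta).$$
The constants do not depend on $\boldsymbol\Delta$.

### 5.4 Dependence on the number of successors

An irrational number is *badly approximable* if its partial quotients are bounded. Its *irrationality exponent* is $\mu=1+\limsup_i\log q_{i+1}/\log q_i$, where the $q_i$ are the denominators of its convergents. Every $\mu\in[2,\infty]$ occurs.

**Theorem 5.6 (Two, three and four successors).** Let $N\ge2$.

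1. If $k=2$, then $\rho_N\ge1$. If the ratios $\Delta_j/\Delta_1$ are rational with least common denominator $q_*$, then $\lim_N\rho_N\asymp q_*^{-\beta-1}$. If some ratio is irrational, then $\rho_N\to0$.

2. If $k=3$ and $\alpha=\Delta_2/\Delta_1$, then:
   - $\rho_N\ge c\sqrt{\log N/N}$ for every $\alpha$;
   - $\rho_N\le C_\alpha\sqrt{\log N/N}$ for badly approximable $\alpha$;
   - $\rho_N=(\log N)^{1+o(1)}/\sqrt N$ for Lebesgue-almost every $\alpha$;
   - for $\alpha$ with irrationality exponent $\mu\in[2,\infty]$,
   $$\liminf_{N\to\infty}\frac{\log(1/\rho_N)}{\log N}=\frac{\beta+1}{2(\beta+\mu-1)}.$$

3. If $k\ge4$, then $c\le\sqrt N\rho_N\le\Gamma$, where $\Gamma^2=\sum_{q\ge1}q^{-2}D_q^{-1}$ is finite for almost every $\boldsymbol\Delta$. If $(\Delta_2/\Delta_1,\Delta_3/\Delta_1)$ is uniformly distributed modulo one, then $\mathbb E\Gamma^{3/2}\le C$.

See Appendix F for the proof.

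The negative result for three successors does not rest on the overlap condition. If $\Delta_1+\Delta_2>L$, the level is unidentified by Proposition 3.3. Otherwise $\Delta_1\le L$, which is the only upper bound on the gaps relative to $L$ used in Appendix E.

When $\Gamma\le\Gamma_0$ in every cell, Theorem 5.3 gives
$$\mathbb E|\widehat V(\pi)-V(\pi)|\le C\Gamma_0\,T\,(n^{-1/2}+\eta).$$
Both terms have the optimal order. Theorem 5.4 shows this for $T\eta$. The term $T/\sqrt n$ is needed even with fully observed rewards. To see this, take two closed classes of states whose mean rewards differ by a constant. Changing their initial probabilities by $c/\sqrt n$ changes the value by order $T/\sqrt n$, while the Kullback–Leibler divergence between the data laws stays small. In this regime, missingness therefore costs no power of either $n$ or $T$.

## 6 Conclusion and Discussion

For additive rewards, the number of successors needed for root-n evaluation falls from the number of reward values to four, and it cannot fall to three. No bridge exists in any admissible model. The dependence on $\eta$ gives, for this model, a sharp form of the sensitivity analysis that Wei et al. propose as future work.

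The upper bound replaces their completeness condition with additivity, so it applies to a different class of models from their theorem. It is proved for finite MDPs and for noise densities that stay positive at the ends of their support. The lower bound extends to every larger class. We do not determine the rates for Gaussian noise or continuous states. Outside the root-n regime, our bounds also leave a factor of at most $\sqrt T$ open.

## References

Beppu, K. and Morikawa, K. Verifiable identification condition for nonignorable nonresponse data with categorical instrumental variables. *Statistical Theory and Related Fields*, 8, 2024.

Bücker, M. The price of a weak shadow variable: inference under nonignorable missingness as relevance vanishes. arXiv:2610.14695, 2026.

Chen, H., Simchi-Levi, D. and Xiong, R. AI-generated measurements for identification and inference with missing data: a weak shadow variable approach. arXiv:2602.16061, 2026.

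D'Haultfœuille, X. A new instrumental method for dealing with endogenous selection. *Journal of Econometrics*, 154, 2010.

D'Haultfœuille, X. and Février, P. Identification of nonseparable triangular models with discrete instruments. *Econometrica*, 83, 2015.

Diamond, H. G. and Vaaler, J. D. Estimates for partial sums of continued fraction partial quotients. *Pacific Journal of Mathematics*, 122, 1986.

Donoho, D. L. Statistical estimation and optimal recovery. *Annals of Statistics*, 22, 1994.

Fine, N. J. and Wilf, H. S. Uniqueness theorems for periodic functions. *Proceedings of the AMS*, 16, 1965.

Johnstone, I. M. and Raimondo, M. Periodic boxcar deconvolution and Diophantine approximation. *Annals of Statistics*, 32, 2004.

Khinchin, A. Ya. *Continued Fractions*. University of Chicago Press, 1964.

Li, W., Miao, W. and Tchetgen Tchetgen, E. Non-parametric inference about mean functionals of non-ignorable non-response data without identifying the joint distribution. *JRSS B*, 85, 2023.

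Miao, W., Ding, P. and Geng, Z. Identifiability of normal and normal mixture models with nonignorable missing data. *JASA*, 111, 2016.

Miao, W. and Tchetgen Tchetgen, E. On varieties of doubly robust estimators under missingness not at random with a shadow variable. *Biometrika*, 103, 2016.

Pensky, M. and Sapatinas, T. Multichannel boxcar deconvolution with growing number of channels. *Electronic Journal of Statistics*, 5, 2011.

Philipp, W. A conjecture of Erdős on continued fractions. *Acta Arithmetica*, 28, 1976.

Tang, G., Little, R. J. A. and Raghunathan, T. E. Analysis of multivariate missing data with nonignorable nonresponse. *Biometrika*, 90, 2003.

Wang, S., Shao, J. and Kim, J. K. An instrumental variable approach for identification and estimation with nonignorable nonresponse. *Statistica Sinica*, 24, 2014.

Wei, Z., Qu, A. and Miao, R. Off-policy evaluation for missingness-aware policies in MDPs with rewards missing not at random. *ICML*, 2026. arXiv:2606.20206.

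Yin, M. and Wang, Y.-X. Asymptotically efficient off-policy evaluation for tabular reinforcement learning. *AISTATS*, 2020.

Zhang, K., Zhang, J., Huang, B., Schölkopf, B. and Glymour, C. On the identifiability and estimation of functional causal models in the presence of outcome-dependent selection. *UAI*, 2016.

Zhao, J. and Shao, J. Semiparametric pseudo-likelihoods in generalized linear models with nonignorable missing data. *JASA*, 110, 2015.

## A Related Work

**Shadow variables.** Nonparametric identification usually rests on completeness (D'Haultfœuille, 2010; Miao and Tchetgen Tchetgen, 2016). Li et al. (2023) characterize identification of a mean by orthogonality to a null space, and Proposition 3.1 exhibits a violation of their condition. Chen et al. (2026) obtain bounds when completeness fails. Bücker (2026) studies shadow variables whose relevance tends to zero. Our slow rates occur with relevance bounded away from zero.

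**Restricted outcome models.** Tang et al. (2003) and Zhao and Shao (2015) remove an unspecified propensity by conditioning on the outcome, under a parametric outcome law. Step 2 uses the same cancellation. Wang et al. (2014) parametrize the propensity, while Miao et al. (2016) and Beppu and Morikawa (2024) restrict both components. Zhang et al. (2016) study identification of additive-noise causal models under outcome-dependent selection with a continuous cause. These works do not give minimax rates for a finite shadow variable with both components nonparametric.

**Orbits and small divisors.** D'Haultfœuille and Février (2015) use dense orbits to identify triangular models with discrete instruments. Proposition 3.3 uses the same principle. Johnstone and Raimondo (2004) show that continued fractions govern the risk of boxcar deconvolution, and Pensky and Sapatinas (2011) treat several channels. They estimate a function through a known linear operator, whereas we estimate a nonlinear functional with unknown shifts and selection. Our block argument in Appendix F follows that of Johnstone and Raimondo.

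**Standard tools.** The filter in Step 4 and the perturbation in Appendix E follow the theory of linear functionals over ellipsoids (Donoho, 1994). The variance argument in Appendix D is familiar from tabular OPE (Yin and Wang, 2020).

## B Proofs of Propositions 3.1 and 3.3

### Part A: Nonexistence of bridges

It suffices to find a bounded function $w$ with
$$\mathbb E[w(R)\mid S']=0,\qquad \mathbb E[Rw(R)]\ne0. \tag{2}$$
Indeed, a bridge $b$ would give $\mathbb E[Rw(R)]=\mathbb E[b(S')w(R)]=0$. Also, for small $\epsilon$, we may multiply the joint law of $(S',R)$ by $1+\epsilon w(R)$ and divide $e$ by the same factor. This preserves exclusion, positivity and the observed law, but changes $\mathbb ER$.

In case 1, take an interval $I=(\lambda_0,\lambda_0+\iota)$ inside the lowest reward support and disjoint from the others. Then $w(r)=(r-\mathbb E[R\mid R\in I])\mathbf 1_I(r)$ satisfies (2).

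In case 2, some integer $q\ne0$ has $\mathbb Ee^{2\pi\mathrm iq\lambda(S')/L}\ne0$. The function $w(r)=e^{2\pi\mathrm iqr/L}$ has conditional mean zero, and
$$\mathbb E[Rw(R)]=\frac{L}{2\pi\mathrm iq}\,\mathbb Ee^{2\pi\mathrm iq\lambda(S')/L}\ne0.$$
Its real or imaginary part satisfies (2). ∎

### Part B: Identification of the level

*Part 1.* Suppose $(u,e)$ and $(u',e')$ give the same observed law. The continuous function $h=u'/u$ satisfies $h(x)=(e/e')(x+\lambda(s'))$ for almost every $x$, for all $s'$ in a set of probability one. Hence each difference $\Delta\in(0,L)$ of two such values of $\lambda$ is a period of $h$ on $[0,L]$.

If $F$ is dense, $h$ is therefore constant. If the law of $\lambda(S')$ has infinite support, boundedness gives arbitrarily small periods, and $h$ is again constant. Normalization yields $u'=u$.

*Part 2.* Choose $\iota>0$ smaller than half of every distance between distinct points of $F$. Require also that $\iota$ be smaller than every positive distance from a point $x\pm\Delta_j$, $x\in F$, to $[0,L]$. For continuous $\omega$ supported in $(-\iota,\iota)$, define
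$$h(v)=\sum_{x\in F}\omega(v-x),\qquad v\in[0,L].$$

Every gap $\Delta_j<L$ is a period of $h$. Indeed, suppose $v$ is within $\iota$ of $x\in F$ and $v\pm\Delta_j\in[0,L]$. By the choice of $\iota$, the point $x\pm\Delta_j$ lies in $[0,L]$ and hence in $F$. Thus $h(v\pm\Delta_j)=h(v)$.

Consequently there is a bounded function $\tilde h$ with $\tilde h(\lambda_j+v)=h(v)$ for all $j$ and all $v\in(0,L)$. For small $\epsilon$, put
$$u'=\frac{u(1+\epsilon h)}{Z},\qquad e'=\frac{Ze}{1+\epsilon\tilde h},\qquad Z=1+\epsilon\int uh.$$
This pair satisfies the assumptions and gives the same observed law. The level changes by $\epsilon Z^{-1}\int\psi h$, where $\psi(x)=(x-\theta)u(x)\mathbf 1_{[0,L]}(x)$.

Now $\int\psi h=\int\omega\Psi$ with $\Psi(y)=\sum_{x\in F}\psi(x+y)$. The only jumps of $\psi$ are $-\theta u(0)$ at $0$ and $-(L-\theta)u(L)$ at $L$, and both are negative. Since $0\in F$, the function $\Psi$ has a nonzero jump at $0$. Hence some $\omega$ gives $\int\omega\Psi\ne0$.

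*Part 3.* If all gaps are integer multiples of one number, $F$ is finite. It remains to treat $k=3$ with an irrational ratio. Put $W=\Delta_1+\Delta_2$. The rotation $x\mapsto x+\Delta_1\pmod W$ of $[0,W)$ either adds $\Delta_1$ or subtracts $\Delta_2$. Its forward and backward orbits are dense.

If $W\le L$, then $F$ is dense in $[0,W)$, and steps of size $\Delta_1$ extend this to $[0,L]$. If $W>L$, every permitted step is the rotation or its inverse. The orbit of $0$ enters $(L,W)$ in both directions, so $F$ is finite. ∎

## C Proof of Theorem 5.2

Put $\varepsilon=m^{-1/2}$, so that $\eta\le\varepsilon$. We may assume that $m$ exceeds a large constant, because the error is at most $2$ and $\rho_m\ge c\varepsilon$. By Sobolev embedding, $\ell$ is $C$-Lipschitz and $c\le u\le C$.

### C.1 The supports

The density of an observed reward is at least $c$ throughout its support. Hence, with probability at least $1-Ce^{-c\sqrt m}$, all $j$ satisfy
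$$0\le\hat\lambda_j-\lambda_j\le\varepsilon,\qquad 0\le\lambda_j+L-\hat\upsilon_j\le\varepsilon.$$
The complementary event contributes at most $C\varepsilon$ to the risk.

On this event the ordering is correct, $|\hat\Delta_j-\Delta_j|\le\varepsilon$, and $L-2\varepsilon\le\hat L\le L$. The check in Step 1 passes, and the bins $I_i$ lie in both relevant supports. From now on we condition on first halves for which this event holds.

### C.2 The log ratios

Let $W_j=Y_j-\Lambda_j$. We claim that, for every fixed $f\in L^2$,
$$\mathbb E|\langle W_j,f\rangle|^2\le\frac Cm\|f\|_2^2,\qquad \mathbb E\|W_j\|_2^2\le\frac C{\sqrt m}. \tag{3}$$

The means of the counts are
$$\mu_i^-=m\int_{I_i}e(r,j-1)u(r-\lambda_{j-1})\,dr,\qquad \mu_i^+=m\int_{I_i}e(r,j)u(r-\lambda_j)\,dr.$$
They have order $\sqrt m$, and $|I_i|\asymp|J_i|\asymp\varepsilon$.

For $r\in I_i$ and $x\in J_i$, both $|r-\lambda_j-x|$ and $|r-\lambda_{j-1}-x-\hat\Delta_j|$ are at most $C\varepsilon$. Since $\ell$ is Lipschitz and $e\ge\kappa$,
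$$\Big|\log\frac{\mu_i^-}{\mu_i^+}-\Lambda_j(x)\Big|\le C\varepsilon+\frac C{|I_i|}\int_{I_i}|e(r,j-1)-e(r,j)|\,dr.$$
By Jensen's inequality, this deterministic part of $W_j$ has $L^2$ norm at most $C(\varepsilon+\eta)\le C\varepsilon$.

By Lemma G.1, the random part is $U^--U^+$ plus a remainder whose mean squared $L^2$ norm is at most $C/m$, where
$$U^\pm=\sum_i\mathbf 1_{J_i}\frac{G_i^\pm-\mu_i^\pm}{\mu_i^\pm}.$$
Each $\langle U^\pm,f\rangle$ is a centered sum of $m$ independent variables, and each draw falls in at most one bin. Therefore
$$\mathbb E|\langle U^\pm,f\rangle|^2\le\sum_i\frac{|\int_{J_i}f|^2}{\mu_i^\pm}\le\frac Cm\|f\|_2^2,\qquad \mathbb E\|U^\pm\|_2^2\le\sum_i\frac{|J_i|}{\mu_i^\pm}\le\frac C{\sqrt m}.$$
Applying Cauchy–Schwarz to the deterministic part and the remainder proves (3).

### C.3 The periodic part

Since $\hat L/\delta\le C$, the operator $\mathcal J$ has $L^2$ norm at most $C$. Telescoping gives
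$$g(y+i\delta)=(1-\varphi(y))\ell(y)+\varphi(y)\ell(y+\delta).$$
Thus $g$ extends periodically to $\mathbb R$. It equals $\ell$ on a two-sided neighborhood of $\delta$, so it has no singularity where periods join. Its periodic $H^\beta$ norm is therefore bounded:
$$\sum_q|q|^{2\beta}|g[q]|^2\le C. \tag{4}$$

Adding a constant to $\ell$ changes neither $u$ nor any $\Lambda_j$, so we may assume $g[0]=0$. Then zero is an average of values of $\ell$, and $\|\ell\|_\infty\le C_0$.

Write $Z_j=g(\cdot+\hat\Delta_j)-g+\nu_j$. The error $\nu_j$ is the image of $(W_1,W_j)$ under a linear map of norm at most $C$. By (3) and Parseval's identity, every square-summable sequence $(f_q)$ satisfies
$$\mathbb E\Big|\sum_qf_q\nu_j[q]\Big|^2\le\frac Cm\sum_q|f_q|^2. \tag{5}$$

For $q\ne0$ we have $Z_j[q]=\gamma_{jq}g[q]+\nu_j[q]$, so
$$\hat g[q]-g[q]=-w_q|q|^{2\beta}g[q]+mw_q\sum_{j\ge2}\overline{\gamma_{jq}}\,\nu_j[q].$$
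Apply Cauchy–Schwarz and (4) to the first term. Apply (5) to each of the at most $1/\kappa$ other terms. This gives
$$\mathbb E\Big|\sum_{q\ne0}f_q(\hat g[q]-g[q])\Big|^2\le C\sum_{q\ne0}|f_q|^2w_q^2\big(|q|^{2\beta}+m\hat D_q\big)=C\sum_{q\ne0}|f_q|^2w_q. \tag{6}$$

We next compare the estimated and true divisors. For $q\ge1$, we have $|\hat D_q^{1/2}-D_q^{1/2}|\le Cq\varepsilon$. Hence $mD_q\le2m\hat D_q+Cq^2$, and $w_{\pm q}\le C/(q^{2\beta}+mD_q)$. It follows that
$$\sum_{q\ne0}\frac{w_q}{q^2}\le C\rho_m^2,\qquad \sum_{q\ne0}w_q\le\Big(\sum_{q\ne0}\frac{w_q}{q^2}\Big)^{1/2}\Big(\sum_{q\ne0}|q|^{2-2\beta}\Big)^{1/2}\le C\rho_m. \tag{7}$$
The last step uses $\beta\ge2$.

Applying (6) to one coordinate at a time gives $\mathbb E\|\hat g-g\|_2^2\le C\rho_m$ on $[0,\hat L]$. Since $\hat\ell-\ell=\hat g-g+\mathcal JW_1$, (3) now yields
$$\mathbb E\|\hat\ell-\ell\|_2^2\le C\rho_m. \tag{8}$$

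### C.4 The level

Let $\theta'=\int_0^{\hat L}xe^{\ell}\big/\int_0^{\hat L}e^{\ell}$, so that $|\theta'-\theta|\le C\varepsilon$. Put $\psi(x)=(x-\theta')e^{\ell(x)}$ on $[0,\hat L]$, and note that $\int\psi=0$.

We have the pointwise bound
$$|\hat u-e^\ell-e^\ell(\hat\ell-\ell)|\le C(\hat\ell-\ell)^2.$$
Where $|\hat\ell-\ell|\le1$, no clipping occurs and this is Taylor's theorem. Elsewhere it follows from the boundedness of $\hat u$.

Since $\hat\theta-\theta'=\int(x-\theta')\hat u\big/\int\hat u$ and $\int\hat u\ge c$,
$$|\hat\theta-\theta'|\le C|\langle\psi,\hat g-g\rangle|+C|\langle\psi,\mathcal JW_1\rangle|+C\|\hat\ell-\ell\|_2^2.$$

For the first term, take $f_q=\int_0^{\hat L}\psi(x)e^{2\pi\mathrm iqx/\delta}dx$ in (6). Integration by parts gives $|f_q|\le C/|q|$, so (7) bounds the expectation by $C\rho_m$. The second term has expectation at most $C\varepsilon$ by (3). The third has expectation at most $C\rho_m$ by (8).

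Finally, $|\hat r(j)-r(j)|\le\varepsilon+|\hat\theta-\theta|$ and $\varepsilon\le C\rho_m$. ∎

## D Proof of Theorem 5.3

Let $N=n\wedge\eta^{-2}$, and recall that $\Phi(N)\ge cT/\sqrt N$. If $m=0$, then $N\le C$ and the claim is immediate. Otherwise $cN\le m\le N$.

### D.1 Reduction to independent samples

Generate the data from independent infinite lists of i.i.d. draws, one list for the initial state and one for each cell. Each visit to a cell uses the next draw of $(S',R,O)$ from its list.

Consider the estimator that takes its samples directly from these lists. Its transition samples and its samples for the individual successors are mutually independent and have the required laws.

This estimator agrees with $\widehat V(\pi)$ whenever each pair of a cell and a successor occurs at least $3m$ times in the data. There are at most $T\kappa^{-2}$ such pairs, each of probability at least $\kappa^2$, and $3m\le\kappa^2n/2$. By Chernoff's bound, disagreement has probability at most $T\kappa^{-2}e^{-\kappa^2n/8}$. Both estimators lie in $[-T,T]$ and $n\ge T$, so disagreement costs at most $CT/\sqrt n$. We may therefore analyze the list version.

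### D.2 Error decomposition

Let $V^\circ$ and $V_t^\circ$ be the value and value functions of $\pi$ under the true laws $P_z$ of $(S',O)$ and the rewards $\hat r_z(S')$. Theorem 5.2 gives
$$\mathbb E|V^\circ-V(\pi)|\le\sum_zd_z^\pi\max_j\mathbb E|\hat r_z(j)-r_z(j)|\le C\Phi(m)\le C\Phi(N).$$

Now condition on all the $\hat r_z$. Let $P_0$ and $\widehat P_0$ be the true and empirical initial laws. Let $\hat d_z$ be the occupancy of $\pi$ under the empirical laws. Telescoping the Bellman equations gives
$$\widehat V(\pi)-V^\circ=(\widehat P_0-P_0)V_1^\circ+\sum_z\hat d_z\,(\widehat P_z-P_z)(\hat r_z+V_{t+1}^\circ).$$

The weight $\hat d_z$ depends only on lists from earlier times, so the summands are centered and uncorrelated. Independence across times also gives $\mathbb E\hat d_z^2\le\mathbb E\hat d_z=d_z^\pi$. Thus
$$\mathbb E(\widehat V(\pi)-V^\circ)^2\le\frac1m\Big\{\operatorname{Var}_{P_0}(V_1^\circ)+\sum_zd_z^\pi\operatorname{Var}_{P_z}(\hat r_z+V_{t+1}^\circ)\Big\}.$$
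By the law of total variance, the expression in braces is at most the variance of the return with rewards $\hat r$ under $\pi$. That variance is at most $T^2$. Since $T/\sqrt m\le C\Phi(N)$, the result follows. ∎

## E Proof of Theorem 5.4

Put $M=nT\wedge\eta^{-2}$.

### E.1 A perturbation in one cell

We construct a $\Delta_1$-periodic function $h$ on $\mathbb R$ such that
$$\int_0^Lh=0,\qquad \|h\|_\infty+\|h\|_{H^\beta[0,L]}\le C,\qquad \int_0^Lxh(x)\,dx\ge c\rho_M. \tag{9}$$
It will also satisfy, for every $j$ and every interval $I$ of length at most $2$,
$$\int_I\{h(x+\Delta_j)-h(x)\}^2dx\le C/M. \tag{10}$$

For $q\ge1$, let
$$v_q=\frac1{q^{2\beta}+MD_q},\qquad s_q(x)=\sin\frac{2\pi q(x-L/2)}{\Delta_1},\qquad t_q=\frac{\pi qL}{\Delta_1}\ge\pi.$$
Then $\int_0^Ls_q=0$, and direct integration gives
$$f_q:=\int_0^Lx\,s_q(x)\,dx=\frac{L\Delta_1}{2\pi q}\Big(\frac{\sin t_q}{t_q}-\cos t_q\Big).$$

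An individual $f_q$ may vanish, so we pair $q$ with $2q$. Since $\cos t_{2q}=2\cos^2t_q-1$, at least one of $|\cos t_q|$ and $|\cos t_{2q}|$ is at least $1/2$. As $1/2>1/\pi$, we obtain $f_q^2+f_{2q}^2\ge c/q^2$. Also $D_{2q}\le4D_q$, so $v_{2q}\ge4^{-\beta}v_q$. Consequently
$$\sigma^2:=\sum_qf_q^2v_q\ge\tfrac12\sum_q\big(f_q^2v_q+f_{2q}^2v_{2q}\big)\ge c\rho_M^2.$$

Define $h=\sum_qh_qs_q$ with $h_q=f_qv_q/\sigma$. Then
$$\int_0^Lxh(x)\,dx=\sigma,\qquad \sum_qh_q^2\,(q^{2\beta}+MD_q)=1.$$
An interval of length at most $2$ is covered by at most $C$ periods. Parseval's identity and Sobolev embedding now give (9) and (10).

### E.2 The alternative model

In every cell of $\mathcal M_1$, keep the $\lambda_j$ and use the noise density $u=(1+\epsilon h)/L$, where $\epsilon$ is a small constant. Since $H^\beta[0,L]$ is a Banach algebra, $\|\log(1+\epsilon h)\|_{H^\beta}\le C\epsilon\le B$. By (9),
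$$V_{\mathcal M_0}(\pi)=0,\qquad V_{\mathcal M_1}(\pi)\ge c\epsilon\sum_zd_z^\pi(\mathcal M_1)\,\rho_M(\boldsymbol\Delta_z). \tag{11}$$
It remains to choose the propensity. Both choices below lie in $[1/4,3/4]$ for small $\epsilon$.

*Case 1: $M=nT$.* Set
$$e(r,j)=\frac1{2\{1+\epsilon h(r-\lambda_0)\}}.$$
This satisfies the exclusion restriction exactly. Given successor $j$, the density of observing the reward $\lambda_j+x$ is $(1+\zeta_j(x))/(2L)$, where
$$\zeta_j(x)=\frac{\epsilon\{h(x)-h(x+\lambda_j-\lambda_0)\}}{1+\epsilon h(x+\lambda_j-\lambda_0)}.$$
Under $\mathcal M_0$ this density is $1/(2L)$.

By (10) and the triangle inequality, $\|\zeta_j\|_{L^2[0,L]}\le C\epsilon/\sqrt M$. The probability of a missing reward therefore differs from $1/2$ by at most $C\epsilon/\sqrt M$. The $\chi^2$ divergence for one observed transition is at most $C\epsilon^2/M$.

By the chain rule, the Kullback–Leibler divergence for the whole data set is at most $nT\cdot C\epsilon^2/M=C\epsilon^2$. For small $\epsilon$, Pinsker's inequality bounds the total variation distance by $1/2$.

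The target policy reads the indicators, so we also compare occupancies. Each probability of $(S',O)$ changes by a factor within $1\pm C\epsilon/\sqrt{nT}$. Since $n\ge T$, each $d_z^\pi$ changes by a factor of at most $2$ for small $\epsilon$.

*Case 2: $M=\eta^{-2}$.* Set
$$e(r,j)=\frac1{2\{1+\epsilon h(r-\lambda_j)\}}.$$
By (10), $\int_{-1}^1\{e(r,j)-e(r,j-1)\}^2dr\le C\epsilon^2\eta^2\le\eta^2$, so the model is admissible. The density of an observed reward is exactly $1/(2L)$. The two models therefore have the same observed law and the same occupancies.

### E.3 Conclusion

For any estimator, the sum of the two expected absolute errors is at least
$$|V_{\mathcal M_1}(\pi)-V_{\mathcal M_0}(\pi)|\,(1-\mathrm{TV}),$$
where $\mathrm{TV}$ is the total variation distance between the data laws. In both cases, (11) bounds this below by $c\,\Phi(M)$. ∎

## F Proof of Theorem 5.6

Write $\|x\|$ for the distance from $x$ to $\mathbb Z$. We use $4\|x\|\le|e^{2\pi\mathrm ix}-1|\le2\pi\|x\|$.

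### F.1 Two successors and rational ratios

If $k=2$, all $D_q$ vanish, so $\rho_N\ge1$. In general, dominated convergence gives
$$\rho_N^2\to\sum_{q:\,D_q=0}q^{-2\beta-2}.$$
The sum runs over the multiples of $q_*$ in the rational case. It is empty if some ratio is irrational.

### F.2 Three successors

Take $q_i$ as in Lemma G.2, and define
$$U_N=\sum_i\min\big\{Nq_i^{-2\beta-2},\ (q_{i+1}/q_i)^2\big\}.$$
We first prove that, uniformly in $\alpha$,
$$N\rho_N^2\asymp U_N\ge\frac{\log N}{2\beta+2}. \tag{12}$$

Let $Q=N^{1/(2\beta+2)}$. If $q_i\le Q$, the $i$th term of $U_N$ is at least $x_i^2$, where $x_i=\min(Q,q_{i+1})/q_i$. Since $x_i^2\ge\log x_i$ and $\sum_{q_i\le Q}\log x_i=\log Q$, the inequality in (12) follows.

Keeping only the terms $q=q_i$ of $\rho_N^2$ and using $\|q_i\alpha\|\le1/q_{i+1}$ gives $N\rho_N^2\ge cU_N$.

For the reverse bound, divide $[q_i,q_{i+1})$ into its intersections with the intervals $[lq_i,(l+1)q_i)$, $l\ge1$. Within one such run, the points $q\alpha$ are $1/(2q_i)$-separated modulo one.

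- The point nearest to zero has $\|q\alpha\|\ge1/(2q_{i+1})$. Its contribution to $N\rho_N^2$ is at most $l^{-2}$ times the $i$th term of $U_N$.
- The $(v+1)$st nearest point has $\|q\alpha\|\ge v/(4q_i)$. The remaining points therefore contribute at most $l^{-2}\sum_{v\ge1}v^{-2}$.

Sum over $l$ and over the $O(\log N)$ indices with $q_i\le N$. The integers $q>N$ contribute $O(1)$. Hence $N\rho_N^2\le C(U_N+\log N)\le CU_N$, which proves (12) and the first claim.

We also have
$$\sum_{q_{i+1}\le Q}(q_{i+1}/q_i)^2\le U_N\le C+\sum_{q_i\le N}(q_{i+1}/q_i)^2.$$
For badly approximable $\alpha$, the ratios $q_{i+1}/q_i$ are bounded, so $U_N=O(\log N)$. For almost every $\alpha$, Lemma G.3 shows that both sums are $(\log N)^{2+o(1)}$. This proves the second and third claims.

For the last claim, take any finite $\mu'>\mu$. Then $q_{i+1}/q_i=O(q_i^{\mu'-2})$. Each term of $U_N$ is therefore at most a constant multiple of
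$$\sup_{x\ge1}\min\{Nx^{-2\beta-2},x^{2\mu'-4}\}=N^{(\mu'-2)/(\beta+\mu'-1)}.$$
There are $O(\log N)$ terms with $q_i\le N$, and the others sum to $O(1)$.

Conversely, if $2\le\mu'<\mu$, infinitely many $i$ satisfy $q_{i+1}/q_i\ge q_i^{\mu'-2}$. At $N=\lceil q_i^{2(\beta+\mu'-1)}\rceil$, the $i$th term is at least a constant multiple of $N^{(\mu'-2)/(\beta+\mu'-1)}$. For $\mu=2$, use (12) instead. Letting $\mu'\to\mu$ gives
$$\limsup_{N\to\infty}\frac{\log U_N}{\log N}=\frac{\mu-2}{\beta+\mu-1}.$$
When $\mu=\infty$, the right side is read as $1$, and the upper bound follows from $U_N\le CN$. Together with (12), this is the stated exponent.

### F.3 Four or more successors

The bound $N\rho_N^2\le\Gamma^2$ is immediate. Subadditivity of $x\mapsto x^{3/4}$ gives
$$\Gamma^{3/2}\le C\sum_{q\ge1}q^{-3/2}\big(\|q\alpha_2\|^2+\|q\alpha_3\|^2\big)^{-3/4},\qquad \alpha_j=\Delta_j/\Delta_1.$$
If $(\alpha_2,\alpha_3)$ is uniform modulo one, so is $(q\alpha_2,q\alpha_3)$. The function $|x|^{-3/2}$ is locally integrable on $\mathbb R^2$. Hence the right side has expectation at most $C\sum_qq^{-3/2}<\infty$. In particular, it is finite for almost every pair of ratios, and so for almost every gap vector. ∎

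## G Auxiliary lemmas

**Lemma G.1 (Logarithm of a count).** If $G$ is binomial with mean $\mu\ge1$, then
$$\mathbb E\Big\{\log(1+G)-\log\mu-\frac{G-\mu}\mu\Big\}^2\le\frac C{\mu^2}.$$

*Proof.* Put $x=(1+G)/\mu$. The expression in braces equals $\log x-(x-1)+1/\mu$. For $x\ge1/2$, we have $|\log x-(x-1)|\le(x-1)^2$, and $\mathbb E(x-1)^4\le C/\mu^2$. The event $x<1/2$ has probability at most $e^{-\mu/8}$. On that event, $|\log x-(x-1)|\le1+\log\mu$. ∎

**Lemma G.2 (Khinchin, 1964).** Let $1=q_1<q_2<\cdots$ be the distinct denominators of the convergents of a real number $\alpha$. For rational $\alpha$, follow the last denominator by $\infty$. Then $q_{i+2}\ge2q_i$, $\|q_i\alpha\|\le1/q_{i+1}$, and $\|q\alpha\|\ge1/(2q_{i+1})$ for $1\le q<q_{i+1}$.

**Lemma G.3 (Typical continued fractions).** For almost every $\alpha$, as $I\to\infty$,
$$\log q_I\asymp I,\qquad \sum_{i\le I}(q_{i+1}/q_i)^2=I^{2+o(1)}.$$

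*Proof.* The first statement is the Khinchin–Lévy theorem (Khinchin, 1964). Up to a shift of index, $q_{i+1}/q_i$ lies between the partial quotient $a_i$ and $a_i+1$. Write $a_I^*=\max_{i\le I}a_i$. The following hold almost everywhere:

- $a_I^*\le I^{1+o(1)}$, by the Borel–Bernstein theorem (Khinchin, 1964);
- $\liminf_I a_I^*\log\log I/I=1/\log2$ (Philipp, 1976);
- $\sum_{i\le I}a_i-a_I^*\sim I\log I/\log2$ (Diamond and Vaaler, 1986).

The second statement follows from $(a_I^*)^2\le\sum_{i\le I}a_i^2\le\big(\sum_{i\le I}a_i\big)^2$. ∎
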